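# Identifying Dynamic Communities with Cheap Absences Is Hard to Approximate Within Nearly Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minimum Community Interpretation problem explains a sequence of observed groups by communities, charging $\alpha$ for a switch, $\beta_1$ for an absence, and $\beta_2$ for a visit. Tantipathananandh and Berger-Wolf approximate it within $\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$. Using the Unique Games Theorem, we prove that for all fixed positive costs with $K=\min\{\alpha,\beta_2\}/\beta_1$ sufficiently large, the problem is NP-hard to approximate within
$$2-O\big((\log K)^{-1/44}\big).$$
The hard instances have missing data: each individual is observed exactly twice, in at most $K$ time steps. The same bound holds for Colorful Components on multigraphs with $K$ colors. An adaptation of a known rounding method attains $2+\varepsilon$ for any fixed positive costs. Thus, unless P = NP, two is the infimum of the ratios attainable at every such cost setting.

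**Keywords:** Hardness of Approximation, Community Identification, Dynamic Social Networks.

## 1. INTRODUCTION

A dynamic social network records who gathers with whom at each moment. The communities behind these gatherings are not observed and must be inferred. Tantipathananandh, Berger-Wolf and Kempe [21] cast this inference as an optimization problem and proved it APX-hard. Tantipathananandh and Berger-Wolf [20] studied the version with three social costs, which we consider here. Their path cover algorithm allows missing data and has ratio $\rho_2=\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$. This is a constant for each cost setting, but it is never below two and it has no upper bound over all settings. It is natural to ask for the smallest constant that could replace it. To our knowledge, no lower bound beyond APX-hardness has been published for fixed positive costs.

Related clustering problems have stronger lower bounds. Under the Unique Games Conjecture, Multicut has no constant factor approximation [9], and constrained correlation clustering has none below two [1, 3, 7]. Those reductions use clusters of unbounded size. In our setting an individual pays for every gathering of its community that it misses, so a fixed absence cost would overwhelm their gap. We need hard instances whose good solutions have small clusters. Partitioning into small pieces is easier, since Gupta et al. [12] approximate it within two when the size bound is a constant. The variant closest to our problem is Colorful Components [13], which has an $O(\log T)$-approximation for $T$ colors [2].

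In this paper, we show that the best constant is two, and we bound how cheap absences must be for the hardness to approach it. A ratio of $2-\varepsilon$ is already NP-hard when $\min\{\alpha,\beta_2\}/\beta_1$ is exponential in a fixed power of $1/\varepsilon$. We use the recently announced proof of the Unique Games Conjecture [18], and only through its consequence for Max-Cut [14, 17]. A reader who prefers not to rely on [18] may take our hardness results as conditional on the conjecture.

The rate calls for an unusual reduction. A hard unique game with completeness $1-\varepsilon$ and small soundness needs exponentially many labels [8], so a long code over its labels would be doubly exponential. We instead use a gadget with polynomially many coordinates and force every solution to treat them evenly. A new isoperimetric inequality then shows that even treatment nearly doubles the cost.

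Several ingredients come from earlier work. Deriving hardness from the cost of symmetry is in the spirit of Vondrák [23], and our use of influences follows [14]. The factor two is the one familiar from metric labeling [15] and correlated sampling [5]. That conditioning on one of many independent coordinates changes little is a theme of parallel repetition [19].

## 2. PRELIMINARIES

### 2.1 Notations and Definitions

We write $[R]=\{1,\dots,R\}$ and $z_+=\max\{z,0\}$. Throughout, $\|p\|=(\sum_s|p_s|^{4/3})^{3/4}$. All constants hidden by $O(\cdot)$ are absolute.

For a uniformly random $x\in[Q]^R$, let $x^r$ be obtained by resampling coordinate $r$. An *$r$-line* is a set of $Q$ points that agree outside coordinate $r$. Given a partition of $[Q]^R$, let $C(x)$ be the class of $x$. The *influence* of $r$ is $I(r)=\Pr[C(x)\ne C(x^r)]$, and $I$ denotes the vector of influences.

### 2.2 Problem Formulation

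An *interaction sequence* lists, for each time $t\in[T]$, pairwise disjoint groups of individuals. An individual in no group at time $t$ is unobserved. The *cost graph* has a vertex for each group and a vertex $i_t$ for each individual $i$ and time $t$. A coloring of its vertices is *valid* if groups at the same time have distinct colors. It pays

1. $\alpha$ for each *switching* edge $(i_t,i_{t+1})$ whose ends differ in color;
2. $\beta_1$ for each *absence* edge $(i_t,g)$, with $g$ at time $t$ and $i\notin g$, whose ends agree;
3. $\beta_2$ for each *visit* edge $(i_t,g)$, with $g$ at time $t$ and $i\in g$, whose ends differ.

Minimum Community Interpretation asks for a valid coloring of minimum cost, denoted OPT. The three costs are fixed positive rationals.

A *stamped graph* is a multigraph $H$ without isolated vertices in which each vertex has a stamp in $[T]$ and adjacent vertices have different stamps. A partition of its vertices is *colorful* if no class repeats a stamp. Colorful Components asks for $\operatorname{cut}(H)$, the least number of edges cut by a colorful partition.

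**Proposition 1.** *Let $\mu=\min\{\alpha,\beta_2\}$. From a stamped graph $H$ one can construct in polynomial time an interaction sequence with $T$ time steps, in which every individual is observed exactly twice and*
$$\mu\operatorname{cut}(H)\le \mathrm{OPT}\le\mu\operatorname{cut}(H)+\beta_1T|E(H)|.$$

*Proof.* The individuals are the edges of $H$. Each vertex gives a group, consisting of its incident edges and observed at its stamp. Groups at the same time are disjoint because adjacent vertices have different stamps.

A valid coloring induces a colorful partition. Every cut edge must switch or visit, which proves the first inequality.

Conversely, color the groups according to an optimal partition. An uncut edge keeps the color of its two groups at all times. A cut edge either keeps the color of its first group and visits once, or switches once between its two observations, whichever is cheaper. No individual pays for more than one absence per time step. □

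## 3. HARDNESS OF APPROXIMATION

Partitioning $[Q]^R$ by the value of one fixed coordinate gives small classes and total influence at most one. We first show that a partition into small classes which favors no coordinate has total influence at least nearly two. We then join many copies of $[Q]^R$ so that a coordinate can be favored consistently only if a Max-Cut instance has a good solution.

### 3.1 An Isoperimetric Inequality

The first lemma bounds the growth of the norm in one step of a martingale. One index is exempt from paying for it.

**Lemma 2.** *Let $q$ be a random probability vector on a finite set, let $p=\mathbb Eq$, and let $i$ be any index. Then*
$$\mathbb E\|q\|-\|p\|\le\sum_{s\ne i}\mathbb E(p_s-q_s)_+.$$

*Proof.* Let $N=\|p\|$ and $z=p_i$. For $x,y\ge0$ define
$$\varphi(x,y)=N^{-1/3}\int_0^1\big((ux+y)^{1/3}-(ux)^{1/3}\big)\,du.$$
Integration gives
$$(x+y)^{4/3}-x^{4/3}-y^{4/3}=\tfrac43N^{1/3}\,x\,\varphi(x,y).\tag{1}$$
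The function $\varphi(x,y)$ is nondecreasing in $y$. So is $\varphi(x,y)/y^{1/3}$, because $(v+1)^{1/3}-v^{1/3}$ decreases in $v$.

Put $c_i=0$ and $c_s=\varphi(z,p_s)$ for $s\neq i$. Since $\mathbb E(q-p)=0$, it suffices to show that every probability vector $q$ satisfies
$$\|q\|-N\le\sum_{s\ne i}(p_s-q_s)_++\langle c,q-p\rangle.\tag{2}$$

The hyperplanes $q_s=p_s$ divide the simplex into polytopes. On each of them the left side of (2) is convex and the right side is affine, so we need only check their vertices. At a vertex, $q_s\in\{0,p_s\}$ for all but at most one $s$. Thus $q$ arises from $p$ by moving all the mass of a set $A$ to one index $j\notin A$.

Let $P$ be the sum and $x\le P$ the norm of the entries $p_s$ with $s\in A\setminus\{i\}$. Let $y=p_j$ if $j\ne i$, and $y=0$ if $j=i$. In both cases $c_j=\varphi(z,y)$. Let $B=z\varphi(z,y)$ if $i\in A$, and $B=0$ otherwise. The second monotonicity property gives
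$$\sum_{s\in A\setminus\{i\}}p_s\varphi(z,p_s)\le x\varphi(z,x).$$
Hence the right side of (2) is at least $P-x\varphi(z,x)+x\varphi(z,y)+B$.

For the left side, lower $q_j$ by $P-x$ to obtain $\tilde q$. Then $\|q\|\le\|\tilde q\|+P-x$. Apply (1) to merge first $z$ with $y$, if $i\in A$, and then $x$ with the mass at $j$, which is at most $y+z$. This gives
$$\|\tilde q\|^{4/3}-N^{4/3}\le\tfrac43N^{1/3}\big(x\varphi(x,y+z)+B\big).$$
By concavity of $v^{3/4}$, the left side of (2) is at most $P-x+x\varphi(x,y+z)+B$. It remains to prove
$$\varphi(x,y+z)+\varphi(z,x)-\varphi(z,y)\le1.\tag{3}$$

The left side of (3) is nonincreasing in $y$, as one sees by differentiating the integrands and using $ux+y+z\ge uz+y$. So let $y=0$, and note that $x,z\le N$. If $x$ or $z$ is zero, (3) is immediate. Otherwise put $v=\min\{x,z\}/\max\{x,z\}\in(0,1]$. By (1), inequality (3) follows from
$$(1+v)^{4/3}-1-\frac{4v}{3(1+v)}\le v^{4/3}.$$
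By Taylor's theorem and $1+v\ge2\sqrt v$, the left side here is at most
$$\tfrac29v^2+\frac{4v^2}{3(1+v)}\le\tfrac29v^2+\tfrac23v^{3/2}\le v^{4/3}.\qquad\square$$

**Lemma 3.** *Let $f:[Q]^R\to[R]\cup\{\bot\}$, and let $p$ be the distribution of $f(x)$. Then*
$$\sum_{i=1}^R\Pr[f(x)\ne i,\ f(x^i)\ne f(x)]\ge1-\|p\|.$$

*Proof.* Let $p^i$ be the distribution of $f(x)$ given $x_1,\dots,x_i$. This is a martingale with $p^0=p$ and $\|p^R\|=1$. The difference $p^{i-1}_s-p^i_s$ is the expectation of $\mathbf 1[f(x^i)=s]-\mathbf 1[f(x)=s]$ given $x_1,\dots,x_i$. By Jensen's inequality and the symmetry between $x$ and $x^i$,
$$\mathbb E(p^{i-1}_s-p^i_s)_+\le\Pr[f(x)=s,\ f(x^i)\ne s].$$
Apply Lemma 2 at step $i$, conditionally on the past and with exempt index $i$, and sum over $i$. □

**Lemma 4.** *Let $R\ge2$. If every class of a partition of $[Q]^R$ has measure less than $e^{-4R^4}$, then*
$$\sum_rI(r)\ge2-2\|I\|-5/R.$$

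*Proof.* Let $h_r(x)$ be the fraction of the $r$-line through $x$ that lies in $C(x)$. For a threshold $\theta\in[e^{-2R^3},e^{-R^3}]$, let $f(x)$ be the least $r$ with $h_r(x)\le\theta$, or $\bot$ if there is none. Let $p$ be the distribution of $f(x)$.

First we bound $p_\bot$. Fix a class $C$ and start with its points having $f=\bot$. While some line contains at least one but fewer than $\theta^2Q$ remaining points, delete those points. Each such line is used once and contains more than $\theta Q$ points of $C$. Thus at most $R\theta|C|$ points are deleted. Every line meeting the remainder contains at least $\theta^2Q$ of its points. By induction on the dimension, a nonempty remainder would have measure at least $\theta^{2R}\ge e^{-4R^4}$, which is impossible. Hence $p_\bot\le R\theta\le1/R$.

Next we choose $\theta$ so that $f$ seldom changes within a class. Fix $r\ne i$, and condition on the two $r$-lines through $x$ and $x^i$. If a class $C$ has densities $h_C,h'_C$ on them, then both points lie in $C$ with probability at most $\min\{h_C,h'_C\}$. For positive densities,
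$$\min\{h_C,h'_C\}\,|\ln h_C-\ln h'_C|\le|h_C-h'_C|.$$
Summing over $C$ gives
$$\mathbb E\big[\mathbf 1[C(x)=C(x^i)]\cdot|\ln h_r(x)-\ln h_r(x^i)|\big]\le2.$$
For $r=i$ this expectation is zero. Choosing $-\ln\theta$ uniformly from $[R^3,2R^3]$ shows that some $\theta$ satisfies
$$\sum_i\Pr[C(x)=C(x^i),\ f(x)\ne f(x^i)]\le2R^2/R^3=2/R.\tag{4}$$

Finally, split each $I(i)$ according to whether $f(x)=i$. The part with $f(x)=i$ is at least $(1-\theta)p_i$. In particular $p_i\le2I(i)$, so $\|p\|\le2\|I\|+p_\bot$. By Lemma 3 and (4), the other parts sum to at least $1-\|p\|-2/R$. Therefore
$$\sum_iI(i)\ge(1-\theta)(1-p_\bot)+1-2\|I\|-p_\bot-2/R.$$
The lemma follows since $\theta,p_\bot\le1/R$. □

### 3.2 Constraint Graph

We use the following theorem of Khot, Kindler, Mossel and O'Donnell [14], whose hypotheses are supplied by [17] and [18]. *For every fixed $\rho\in(-1,0)$ and $\delta>0$, it is NP-hard to distinguish weighted graphs having a cut of relative weight at least $(1-\rho)/2-\delta$ from those in which every cut has relative weight at most $\arccos(\rho)/\pi+\delta$.*

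From now on fix $R=2^d$ with $d\ge4$ even. The next lemma is a standard degree reduction by expanders, in the manner of [16].

**Lemma 5.** *For some $\Delta=R^{O(1)}$, it is NP-hard to distinguish the following cases for a loopless $\Delta$-regular multigraph $G$.*

- YES: *some cut leaves at most an $R^{-4}$ fraction of the edges uncut.*
- NO: *every cut leaves at least an $R^{-2}/4$ fraction uncut.*

*Proof.* Take $\rho=-1+R^{-4}$ and $\delta$ small, and use $\arccos(1-\eta)\ge\sqrt{2\eta}$. This gives uncut fractions at most $R^{-4}$ and at least $R^{-2}/3$, with room to delete loops and round weights to multiplicities.

On the edge ends at each vertex, place a $D$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $R^{-2}/12$. Powers of explicit expanders [10], with loops added, achieve this with $D=R^{O(1)}$. The vertices of $G$ are the edge ends. Replace each old edge, with ends $a,a'$, by the $D^2$ edges joining an expander neighbor of $a$ to one of $a'$. Then $\Delta=D^2$, and every old cut lifts with the same uncut fraction.

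Conversely, let $y$ be a $\pm1$ labeling of $G$, and let $X$ average over expander neighbors. The uncut fraction is $\frac12(1+\mathbb E[(Xy)_a(Xy)_{a'}])$. Replacing $Xy$ by the mean of $y$ at the corresponding old vertex changes this by at most $R^{-2}/12$. The result is the expected uncut fraction under independent rounding of those means. In the NO case it is at least $R^{-2}/3$. □

The *constraint graph* $F$ replaces each edge $uv$ of $G$ by a path $u=a_0,a_1,\dots,a_R=v$. The edge $a_{t-1}a_t$ has *index* $t$. Its *sign* $\sigma$ is $1$ if $t=1$, and $0$ otherwise. A labeling $\ell:V(F)\to\mathbb F_2$ violates an edge $aa'$ if $\ell(a)+\ell(a')\ne\sigma$. The least violated fraction is at most $R^{-5}$ in the YES case and at least $\nu=R^{-3}/4$ in the NO case. Let $\pi$ now denote the distribution of a random end of a random edge of $F$.

For $z\in[R]$, define the *owner* $o(a_t,z)$ to be $v$ if $z\le t$, and $u$ otherwise. This is consistent where paths meet. Crossing an edge of index $t$ changes $o(\cdot,z)$ only for $z=t$. Each vertex has at most two owners, and each owner owns at most $\Delta R$ vertices. We can therefore greedily find a map $\psi:V(F)\to[2\Delta R]$ that separates any two vertices with a common owner.

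A partition might favor a coordinate on only part of the instance. To handle this we use partial labelings, as in Trevisan [22], and dualize.

**Lemma 6.** *In the NO case there is a function $w:V(F)\to[0,2]$ with $\mathbb E_\pi w=\nu$ such that, for every $Y:V(F)\to\mathbb R$,*
$$\mathbb E_{a\sim\pi}\big[w(a)|Y(a)|\big]\le\mathbb E_{aa'\in E(F)}\big|Y(a)-(-1)^\sigma Y(a')\big|.$$

*Proof.* For $y:V(F)\to\{-1,0,1\}$, let $\operatorname{bad}(y)$ be the fraction of edges with $y(a)\ne(-1)^\sigma y(a')$. Consider minimizing $\sum_y\xi_y\operatorname{bad}(y)$ subject to $\xi\ge0$ and $\sum_{y:y(a)\ne0}\xi_y\ge1$ for all $a$.

Given a feasible $\xi$, draw functions independently in proportion to $\xi$, and give each vertex its first nonzero value. An edge is violated only if it is bad for the first function that is nonzero on either end. This has probability at most the total $\xi$-weight of the functions for which the edge is bad. So the program has value at least $\nu$.

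By duality and scaling, there is $w\ge0$ with mean $\nu$ and $\mathbb E_\pi[w|y|]\le\operatorname{bad}(y)$ for all $y$. Functions supported on one vertex show that $w\le2$. For real $Y$, apply the inequality to $\operatorname{sign}(Y)\mathbf 1[|Y|>\theta]$ and integrate over $\theta>0$. □

### 3.3 Hardness via Products

#### 3.3.1 Reduction Description

Let $\Gamma=\mathbb F_2^d$, $W=R^{9/2}$ and $k=dW^2$. Assign a standard basis vector $b_j$ of $\Gamma$ to each $j\in[k]$, using each basis vector $W^2$ times.

The vertices of $H$ are pairs $(\omega,x)$. Here $\omega\in V(F)^k$, and $x$ is a matrix with rows indexed by $\Gamma$, columns indexed by $[k]$, and entries in $[R]$. The vertices with a given $\omega$ form a *fiber*. Viewing each row as one coordinate, we identify a fiber with $[Q]^R$, where $Q=R^k$. There are two kinds of weighted edges.

1. *Resampling edges.* For each $r\in\Gamma$, draw $\omega\sim\pi^k$ and a uniform $x$, and join $(\omega,x)$ to $(\omega,x^r)$. The weight of an edge is its probability. Loops are discarded.
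2. *Transfer edges.* Draw a uniform $j\in[k]$ and a uniform, uniformly oriented edge $aa'$ of $F$, with index $t$ and sign $\sigma$. Set $\omega_j=a$ and $\omega'_j=a'$. The other coordinates of $\omega,\omega'$ agree and are drawn independently from $\pi$. Draw $x$ uniformly among the matrices whose column $j$ avoids $t$. Permute its rows by $x'_{r+\sigma b_j}=x_r$, and join $(\omega,x)$ to $(\omega',x')$. The weight of an edge is $W$ times its probability.

The stamp of $(\omega,x)$ consists of all the values $\psi(\omega_j)$ and all the differences $x_{r,j}-x_{0,j}$ modulo $R$. A resampling edge changes some difference. A transfer edge changes $\psi(\omega_j)$, because adjacent vertices of $F$ share an owner. So adjacent vertices have different stamps. The number of stamps is at most
$$(2\Delta R)^kQ^{R-1}=2^{O(R^{11})}.\tag{5}$$

For fixed $R$, the graph has polynomial size and its weights have a polynomially bounded common denominator $M$. Multiplying by $M$ turns the weights into multiplicities and gives at most $(R+W)M$ edges.

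Given a partition of $H$, let $I_\omega$ be the influence vector of its restriction to fiber $\omega$. Let $\kappa$ be the probability that a random transfer edge is cut. The number of cut edges is
$$M\Big(\mathbb E_\omega\sum_rI_\omega(r)+W\kappa\Big).\tag{6}$$

#### 3.3.2 Performance Analysis

We bound the optimum from above in the YES case and from below in the NO case.

**Proposition 7.** *In the YES case, $\operatorname{cut}(H)\le(1+R^{-1/2})M$.*

*Proof.* Let $\ell$ violate at most an $R^{-5}$ fraction of the edges of $F$, and set $r(\omega)=\sum_j\ell(\omega_j)b_j$. If row $r(\omega)$ of $x$ is $(z_1,\dots,z_k)$, give $(\omega,x)$ the name
$$\big(z_j,\ o(\omega_j,z_j)\big)_{j\in[k]}.$$
Partition the vertices by name.

Suppose that two vertices have the same name and the same stamp. For each $j$, their coordinates $\omega_j$ share an owner and a value of $\psi$, so they coincide. The two matrices then agree in row $r(\omega)$ and have the same row differences, so they also coincide. Thus the partition is colorful.

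In fiber $\omega$, only row $r(\omega)$ has nonzero influence. Now consider a transfer edge whose underlying edge $aa'$ is satisfied by $\ell$. Then $r(\omega')=r(\omega)+\sigma b_j$, so both ends select the same row $(z_1,\dots,z_k)$. Since $z_j\ne t$, the owners agree too, and the edge is uncut. Hence $W\kappa\le WR^{-5}=R^{-1/2}$. □

**Lemma 8.** *In the NO case, $\operatorname{cut}(H)\ge(2-O(R^{-1/4}))M$.*

*Proof.* Fix a colorful partition. We may assume that it cuts at most $2M$ edges. By (6), $\kappa\le2/W$ and $\mathbb E\sum_rI_\omega(r)\le2$.

We first show that the restriction on column $j$ in a transfer edge barely affects influences. Fix $\omega$ and $r$, and let $Z$ indicate that $(\omega,x)$ and $(\omega,x^r)$ lie in different classes. Counting the resampled row, $Z$ is a function of $k$ independent columns with $R+1$ entries each. Let $\delta_j(\omega,r)^2$ be the variance of $\mathbb E[Z\mid\text{column }j]$. These conditional expectations are orthogonal projections of $Z$ and are mutually orthogonal after centering, so
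$$\sum_j\delta_j(\omega,r)^2\le\operatorname{Var}Z\le1/4.\tag{7}$$
Let $I^{j,t}_\omega(r)$ be the expectation of $Z$ given that column $j$ avoids $t$. This event has probability $(1-1/R)^{R+1}\ge1/4$. By Cauchy–Schwarz, for every $t$,
$$|I^{j,t}_\omega(r)-I_\omega(r)|\le2\delta_j(\omega,r).\tag{8}$$
By (7), the right side averages to at most $1/W$ over any $W^2$ columns.

Next we compare neighboring fibers. Fix all choices in a transfer edge except $x$, and let $\kappa'$ be the conditional probability that the edge is cut. The row permutation carries the conditioned pair $(x,x^r)$ to the conditioned pair for row $r+\sigma b_j$ in fiber $\omega'$. Each of the two points is separated from its image with probability $\kappa'$. Therefore
$$|I^{j,t}_\omega(r)-I^{j,t}_{\omega'}(r+\sigma b_j)|\le2\kappa'.\tag{9}$$

Fix $r\in\Gamma$ and a basis vector $b$, and define
$$Y_{r,b}(\omega)=I_\omega(r)-I_\omega(r+b)\in[-1,1].$$
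Draw a transfer edge conditioned on $b_j=b$, and let $\kappa_b$ be its probability of being cut. Each of $\omega,\omega'$ has distribution $\pi^k$ and is independent of $j$. Applying (9) twice and (8) four times gives
$$\mathbb E\big|Y_{r,b}(\omega)-(-1)^\sigma Y_{r,b}(\omega')\big|\le4\kappa_b+4/W.$$
Apply Lemma 6 in coordinate $j$, with the other coordinates fixed, and average. The left side is at least $\mathbb E[\bar w|Y_{r,b}|]$, where $\bar w(\omega)$ is the mean of $w(\omega_j)$ over the columns with $b_j=b$. This is a mean of $W^2$ independent variables in $[0,2]$, so $\mathbb E|\bar w-\nu|\le1/W$. It follows that
$$\nu\,\mathbb E|Y_{r,b}|\le4\kappa_b+5/W.$$
Since $\sum_b\kappa_b=d\kappa\le2d/W$, summing over $r$ and $b$ yields
$$\sum_{r,b}\mathbb E|Y_{r,b}|\le\frac{13Rd}{\nu W}=52\,dR^{-1/2}=O(R^{-1/4}).\tag{10}$$

Every translation of $\Gamma$ is a sum of distinct basis vectors. Thus $I_\omega$ is within $\ell_1$ distance $\sum_{r,b}|Y_{r,b}(\omega)|$ of each of its translates, and hence of their average. That average is a constant vector of norm $R^{-1/4}\sum_rI_\omega(r)$. Together with (10), this gives $\mathbb E\|I_\omega\|=O(R^{-1/4})$.

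Finally, a fiber carries only $Q^{R-1}$ stamps. Each class therefore has measure at most $1/Q=R^{-k}<e^{-4R^4}$ in it. Lemma 4 applies to every fiber and gives $\mathbb E\sum_rI_\omega(r)\ge2-O(R^{-1/4})$. □

**Theorem 9.** *There are absolute constants $C$ and $K_0$ for which the Unique Games Theorem implies the following.*

*(a) For every fixed $T\ge K_0$, Colorful Components on multigraphs with at most $T$ stamps is NP-hard to approximate within $2-C(\log T)^{-1/44}$.*

*(b) For all fixed positive costs with $K=\min\{\alpha,\beta_2\}/\beta_1\ge K_0$, Minimum Community Interpretation is NP-hard to approximate within $2-C(\log K)^{-1/44}$. This holds with at most $K$ time steps and with every individual observed exactly twice.*

*Proof.* Write the bound (5) as $T_R=2^{C_0R^{11}}$. For (a), take the largest power of four $R$ with $T_R\le T$. Then $R=\Theta((\log T)^{1/11})$, and Proposition 7 and Lemma 8 give a gap of $2-O(R^{-1/4})$.

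For (b), take the largest power of four with $T_R(R+W)R\le K$. Again $R=\Theta((\log K)^{1/11})$. The absence term in Proposition 1 is at most $\beta_1T_R(R+W)M\le\mu M/R$. Thus OPT is at most $(1+R^{-1/2}+R^{-1})\mu M$ in the YES case and at least $(2-O(R^{-1/4}))\mu M$ in the NO case. □

## 4. TIGHTNESS OF THE CONSTANT

We verify that no fixed positive costs admit a lower bound above two. The method is known. We round a linear program over clusters [6] as Kleinberg and Tardos do [15], an approach applied to small pieces in [12]. Communities may be long, so we first need a shifting step in the style of Baker [4].

Fix $\varepsilon>0$ and let $L=1+\lceil4\alpha/(\varepsilon\min\{\beta_1,\beta_2\})\rceil$. Let $S$ be a vertex set of the cost graph with at most one group per time step. A group $g\in S$ at time $t$ is an *anchor* if the individuals $i$ with $i_t\in S$ are exactly the members of $g$. We call $S$ *regular* if every $L$ consecutive groups of $S$ include an anchor.

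**Proposition 10.** *Some valid coloring of cost at most $(1+\varepsilon/2)\mathrm{OPT}$ has only regular color classes.*

*Proof.* In each class of an optimal coloring, mark every $L$-th group, starting from a uniformly random offset. If $i$ belongs to a marked group at time $t$, give $i_t$ that group's color. Otherwise, if $i_t$ has the color of a marked group at time $t$, give it a fresh color.

All marked groups become anchors, and no visit or absence is created. Each recolored vertex adds at most two switches, and it previously paid for a visit or an absence at a marked group. Each group is marked with probability $1/L$. The expected increase is thus at most $2\alpha\,\mathrm{OPT}/(L\min\{\beta_1,\beta_2\})\le\varepsilon\,\mathrm{OPT}/2$. □

**Theorem 11.** *For fixed positive costs and fixed $\varepsilon>0$, Minimum Community Interpretation has a polynomial time $(2+\varepsilon)$-approximation. The degree of the polynomial is $O(L)$.*

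*Proof.* Let $c(S)$ be the cost of the absence edges inside $S$ plus half the cost of the switching and visit edges leaving $S$. The cost of a coloring is the sum of $c$ over its classes. Consider the following program over regular sets:
$$\min\sum_Sc(S)\xi_S\quad\text{subject to}\quad\sum_{S\ni v}\xi_S=1\ \text{ for all }v,\qquad\xi\ge0.$$
By Proposition 10, its value is at most $(1+\varepsilon/2)\mathrm{OPT}$.

Separation for the dual asks us to minimize $c(S)-\sum_{v\in S}y_v$ over regular sets. An anchor determines $S$ at its time step, so it splits this problem in two. Between successive anchors, and before the first and after the last, we enumerate the at most $L-1$ other groups of $S$. Once the groups are fixed, each individual is optimized independently by a two-state dynamic program. A shortest path computation then selects the anchors. The ellipsoid method [11] therefore finds an optimal $\xi$ with polynomial support.

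Repeatedly draw a set in proportion to $\xi$, and give its uncolored vertices one fresh color. The resulting coloring is valid. For an edge $uv$, let $p=\sum_{S\ni u,v}\xi_S$. Its ends agree with probability $p/(2-p)\le p$ and differ with probability at most $2(1-p)$. The program charges an absence edge $p$ times its cost, and any other edge $1-p$ times its cost. So the expected cost is at most twice the value of the program.

The same formula computes the expected cost given any initial sequence of draws. We can therefore derandomize by always choosing a set that colors a new vertex and does not increase this expectation. □

## 5. CONCLUSIONS

Unless P = NP, and given the Unique Games Theorem, the cost-dependent ratio of [20] can be replaced at every fixed positive cost setting by any constant above two, and by no constant below two. As absences become cheap, the hardness approaches two at least at an inverse polylogarithmic rate in the cost ratio.

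Our lower bound uses both missing data and cheap absences. It does not determine the best ratio for fully observed populations, or for costs at which $\rho_2=2$. We have not optimized the exponent $1/44$, and we leave open whether a ratio of $2-(\log K)^{-O(1)}$ can be attained.
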